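# Sharp Thresholds for Tangles in High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tangle describes a cluster by choosing a side of every sparse cut in a similarity graph. Fluck, Kiefer and Standke gave sufficient conditions for the components of a Gaussian mixture to induce distinct tangles, and asked for better conditions in high dimensions.

We determine the threshold, including its constant, for sample sizes $n$ that are subexponential in the dimension $d$. Consider two equally weighted Gaussians with standard deviation $\sigma$ and means at distance $\lambda$. Tangles of a Gaussian kernel graph single out the two components once $\lambda^2$ exceeds $\sqrt3\ln 2\cdot\sigma^2\sqrt{d/\ln n}$. Below this value, no graph whose edge weights decrease with distance achieves this, even if the weights are tuned to the sample. The neighborhood graph has a strictly larger sharp threshold. We also treat any fixed number of components with arbitrary weights, and determine when the cheapest cut between two tangles recovers the hidden labels.

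## 1 Introduction

The boundary of a cluster is often ambiguous even when the cluster itself is evident. Tangles, introduced by Robertson and Seymour [17], accommodate this. A tangle does not list the points of a highly connected region, but records on which side of each small cut the region lies. The idea has been applied to images [7], related to hierarchical clustering [9], and turned into an algorithm that works with a preselected family of cuts [13].

Fluck, Kiefer and Standke [10] began the quantitative study of tangles that orient *all* small cuts of a data set. They draw the data from a Gaussian mixture and consider the $\delta$-neighborhood graph and the fully connected graph with Gaussian weights. From the clique inside a ball around each mean, they construct a tangle, and they give conditions under which it contains a prescribed cut around that component. They leave open how to improve these conditions in higher dimensions, how to rule out tangles, and how to recover the hidden labels.

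Dimension is a serious obstacle for this construction. If $\ln n=o(d)$, a ball around a mean contains no data until its radius is about $\sigma\sqrt d$. A neighborhood graph in which this ball is a clique by virtue of its diameter is complete, unless the means are $\Omega(\sigma\sqrt d)$ apart.

**Our contribution.** We determine what tangles can do in this regime. Say that a graph *untangles* the mixture if, for each component, the set of points drawn from it belongs to a tangle that does not merely point to a single vertex. For two equally weighted components, let
$$\Lambda=\lim\frac{\lambda^2}{\sigma^2}\sqrt{\frac{\ln n}{d}}.$$
The following statements hold asymptotically almost surely.

- If $\Lambda>\sqrt3\ln2\approx1.20$, the fully connected graph with an explicit bandwidth untangles the mixture.
- If $\Lambda<\sqrt3\ln2$, no graph whose weights are a non-increasing function of distance untangles it. The Gaussian kernel is thus optimal among all these similarity measures.
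- For the neighborhood graph, the threshold is $\sqrt3\ln(1/h)\in(1.27,1.41)$, where $h$ is a one-dimensional isoperimetric constant.
- If $\ln^3n=o(d)$, the cheapest cut between the two tangles of the fully connected graph recovers all but $o(n)$ labels. With a suitable bandwidth, it recovers every label once $\Lambda>(\sqrt3+\sqrt6)\ln2\approx2.90$.

The first two statements extend to any fixed number of components with arbitrary weights (Corollary 13). The criterion is exact when the means span no obtuse angle, and has a small gap otherwise.

Separations of order $d^{1/4}$, up to logarithms, are familiar from distance-based algorithms [1, 4]. Li and Schramm [15] study spectral clustering of inner-product threshold graphs of edge density $p$; see also [8]. They observe that edges between the components become comparatively rare beyond separation $(d/\ln(1/p))^{1/4}$. Other methods recover the labels at much smaller separation [16], so our lower bound is a limit of tangles and not of the data. Our critical bandwidth marks a condensation transition as in the random energy model [6], which Biroli and Mézard [3] found for kernel density estimates. None of these works considers tangles. To control all cuts at once, we adapt an argument of Rudelson and Vershynin [19].

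**Outline.** Section 2 collects tools, and Section 3 describes the model. Section 4 treats the fully connected graph, Section 5 proves the lower bound for all similarity graphs, and Section 6 treats the neighborhood graph. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Graphs and tangles

A weighted graph on $V$ is given by symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$. Let $e(S,T)=\sum_{i\in S,j\in T}w_{ij}$. The *order* of $S$ is $\kappa(S)=e(S,S^c)$, and its *volume* is $\operatorname{vol}(S)=e(S,V)$. We use the conventions of [10, 11].

**Definition 1.** A *tangle of order $t>0$* is a family $\mathcal T$ of subsets of $V$ with the following properties.

- **T.0** Every member has order less than $t$.
- **T.1** If $\kappa(S)<t$, then $S$ or $S^c$ is a member.
- **T.2** Any three members have a common vertex.
- **T.3** No member is a singleton.

A set $S$ *distinguishes* $\mathcal T$ from $\mathcal T'$ if $S\in\mathcal T$ and $S^c\in\mathcal T'$. The tangles are then *incomparable*, and a distinguishing set of minimum order is *efficient*. A tangle is *$\varepsilon$-large* if its order is at least $\varepsilon\operatorname{vol}(V)$. It is *principal* if some vertex lies in all its members. Every vertex of degree at least $t$ defines a principal tangle of order $t$, so principal tangles are no evidence of a cluster.

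The last part of the next lemma is a weighted form of the clique argument in [10].

**Lemma 2.** *Let $\mathcal T$ be a tangle of order $t$.*

1. *If $S_1\cup S_2\in\mathcal T$ and $\kappa(S_1),\kappa(S_2)<t$, then $S_1\in\mathcal T$ or $S_2\in\mathcal T$.*
2. *Let $S\in\mathcal T$ be partitioned into* atoms *of size at most two, such that every union of atoms has order less than $t$. Then $\mathcal T$ contains an atom of size two and is principal.*
3. *If $\operatorname{vol}(S)<t$, then $S^c\in\mathcal T$. If $S\in\mathcal T$, $\kappa(S')<t$ and $\operatorname{vol}(S\setminus S')<t$, then $S'\in\mathcal T$.*

*Moreover, the following holds for every $t>0$.*

4. *Let $y$ be a probability measure on $V$ giving no vertex more than $2/3$. If $\kappa(S)\ge t$ whenever $\frac13\le y(S)\le\frac23$, then $\{S:\kappa(S)<t,\ y(S)>\frac23\}$ is a tangle of order $t$.*

*Proof.* Part 1 follows from T.1 and T.2. Applying it repeatedly puts an atom in $\mathcal T$, which is a pair $\{i,j\}$ by T.3. By T.2, there cannot be both a member missing $i$ and a member missing $j$. This proves Part 2.

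If $\operatorname{vol}(S)<t$, all subsets of $S$ have order less than $t$, so Part 2 with singleton atoms gives $S\notin\mathcal T$. The rest of Part 3 follows from $S\cap S'^c\cap(S\setminus S')^c=\emptyset$. Part 4 holds because three sets of measure greater than $2/3$ intersect. ∎

By Part 3, a tangle whose order exceeds all degrees is non-principal.

### 2.2 Probability theory

Throughout, $z,z'$ are independent standard Gaussian vectors in $\mathbb R^d$, and so are $z^\pm=(z\pm z')/\sqrt2$. Densities on $\mathbb R^d$ and $\mathbb R^{2d}$ are taken relative to the standard Gaussian law.

For $\rho$-correlated standard Gaussian vectors $\xi,\xi'$, we use two classical facts [12].

- *Mehler's formula:* $\mathbb Ef(\xi)f'(\xi')=\sum_{j\ge0}\rho^j\langle f^{(j)},f'^{(j)}\rangle$, where $f^{(j)}$ is the Hermite component of degree $j$.
- *Hypercontractivity:* for $\rho=1/2$, we have $\Pr(\xi,\xi'\in A)\le\Pr(\xi\in A)^{4/3}$.

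If $Y$ is the density of $\mathcal N(a,vI)$, Gaussian integration gives
$$\mathbb EY^p=v^{(1-p)d/2}(p+(1-p)v)^{-d/2}\exp\frac{p(p-1)|a|^2}{2(p+(1-p)v)}.$$
For fixed $p>1$ and $v\to1$, this becomes
$$\ln\mathbb EY^p=(1+o(1))\,p(p-1)\Big(\frac{|a|^2}2+\frac{d(1-v)^2}4\Big).\tag{1}$$

Let $Y_i$ be independent copies of a real random variable $Y$, let $\epsilon_i$ be independent random signs, and let $1<p\le2$. Comparison with $(\sum|Y_i|^p)^{1/p}$ and symmetrization give
$$\mathbb E\max_{i\le n}|Y_i|,\quad \mathbb E\Big|\sum_{i\le n}\epsilon_iY_i\Big|,\quad \frac12\,\mathbb E\Big|\sum_{i\le n}(Y_i-\mathbb EY)\Big|\ \le\ n^{1/p}\|Y\|_p.\tag{2}$$

For a symmetric function $H(z,z')$, put
$$\|H\|_\square=\sup_{|u|,|v|\le1}\mathbb E\,H(z,z')u(z)v(z'),\qquad \|H\|_{1,p}=\mathbb E_z\|H(z,\cdot)\|_p.$$
The following is an $L^p$ version of [19, Theorem 1.5], proved by the same method.

**Lemma 3.** *For independent copies $z_1,\dots,z_n$ of $z$ and $1<p\le2$,*
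$$\mathbb E\max_{S,T\subseteq[n]}\frac1{n^2}\Big|\sum_{i\in S,\,j\in T,\,i\ne j}H(z_i,z_j)\Big|\le4\|H\|_\square+16\,n^{1/p-1}\|H\|_{1,p}.$$

*Proof.* Let $I\subseteq[n]$ be uniformly random. Each sum is four times the expectation of its restriction to $i\in I$, $j\notin I$. The left side is therefore at most $4n^{-2}\,\mathbb EX$, where
$$X=\max_{v\in[-1,1]^n}\sum_i\Big|\sum_jH(z_i,z_j')v_j\Big|$$
and the $z_j'$ are further independent copies.

For any class of functions $f$, symmetrization and the contraction inequality [14, (4.20)] give
$$\mathbb E\sup_f\sum_i|f(z_i)|\le n\sup_f\mathbb E|f(z)|+2\,\mathbb E\sup_f\sum_i\epsilon_if(z_i).\tag{3}$$
Applying this conditionally on the $z'_j$, we get
$$\mathbb EX\le n\,\mathbb E\sup_v\mathbb E_z\Big|\sum_jH(z,z_j')v_j\Big|+2\sum_j\mathbb E\Big|\sum_i\epsilon_iH(z_i,z'_j)\Big|.$$
The supremum equals $\sup_{|u|\le1}\sum_j|\mathbb E_zu(z)H(z,z'_j)|$. By (3) again, its expectation is at most $n\|H\|_\square+2\,\mathbb E|\sum_j\epsilon_jH(z,z_j')|$. Now (2) yields $\mathbb EX\le n^2\|H\|_\square+4n^{1+1/p}\|H\|_{1,p}$. ∎

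## 3 The data model

We use the model of [10] with a common standard deviation, normalized to $1$. Fix $m\ge2$ and positive rationals $r_1,\dots,r_m$ with sum $1$. A hidden labeling $\ell$ divides $V=[n]$ into classes $V_k$ of size $r_kn$. The data points are $x_i=\mu_{\ell(i)}+z_i$, where the $z_i$ are independent standard Gaussian vectors. For $J\subseteq[m]$, let $V_J=\bigcup_{k\in J}V_k$.

The dimension and the means depend on $n$. With $L=\ln n$ and $s=\sqrt{dL}$, we assume throughout that
$$L=o(d),\qquad|\mu_k-\mu_l|^2=(\Lambda_{kl}+o(1))\,d/s$$
for constants $\Lambda_{kl}\in[0,\infty)$. Note that $d/s=\sqrt{d/\ln n}\to\infty$. Component $k$ is *non-obtuse* if $\Lambda_{lj}\le\Lambda_{kl}+\Lambda_{kj}$ for all $l,j$. This is automatic for two components and for equidistant means.

We write a.a.s. for "with probability tending to $1$". Error terms $o(1)$ in such statements are deterministic.

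**Definition 4.** A *similarity graph* has weights $w_{ij}=\psi(|x_i-x_j|)$ for a non-increasing function $\psi\ge0$. The *fully connected graph* with bandwidth $c$ has $\psi(t)=e^{-t^2/2c^2}$. The *$\delta$-neighborhood graph* has $\psi=\mathbf 1_{[0,\delta]}$. A similarity graph *untangles* the mixture if every $V_k$ belongs to a non-principal tangle.

The tangles in this definition are pairwise incomparable, since the classes are disjoint.

Define the *closeness* $\tau_{ij}$ of a pair by
$$|x_i-x_j|^2=2(d-\tau_{ij}s),$$
and define $\tau^\circ_{ij}$ in the same way from $z_i,z_j$. Let $F_{kl}(\tau)=\Pr(\tau_{ij}\ge\tau)$ for distinct $i\in V_k$, $j\in V_l$, and let $F=F_{kk}$. Our results are expressed through
$$\tau_*=\frac4{\sqrt3},\qquad K_{kl}(\tau)=e^{-\tau\Lambda_{kl}/4},\qquad\theta_k(\tau)=\sum_{l\ne k}\frac{r_l}{r_k}K_{kl}(\tau).$$

**Lemma 5.**

1. *For fixed $\tau\ge0$, both $F(\tau)=\Pr(|z|^2\le d-\tau s)$ and $\Pr(|z|^2\ge d+\tau s)$ equal $n^{-\tau^2/4+o(1)}$.*
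2. *The ratio $F_{kl}(\tau)/F(\tau)$ is at most $1$ and non-increasing in $\tau$. For fixed $\tau>0$, it tends to $K_{kl}(\tau)$.*
3. *A.a.s., for all $i\ne j$ and all $k,l$,*
$$|z_i|^2=(1+o(1))d,\quad\langle z_i,z_j\rangle=O(s),\quad\langle\mu_k-\mu_l,z_i\rangle=O(\sqrt s),\quad\tau_{ij}=\tau_{ij}^\circ+o(1).$$
4. *If $|a|^2\le d$ and $b>0$, then $\Pr(|z|^2\le d-bs,\ \langle a,z\rangle\ge bs)\le n^{-3b^2/4}$.*
5. *Let $R\subseteq\mathbb R^d\times\mathbb R^d$ have probability $p_R$. Suppose that $n^2p_R\to\infty$ and that the sections of $R$ in both directions have probability $o(np_R)$, uniformly. For deterministic disjoint $A,B\subseteq V$ of size $\Omega(n)$, a.a.s. $(1+o(1))|A||B|p_R$ pairs $(i,j)\in A\times B$ satisfy $(z_i,z_j)\in R$.*

*Proof.* Part 1 is the moderate deviation principle for $\chi^2_d$ [5, Theorem 3.7.1].

For Part 2, let $\mu=\mu_k-\mu_l$. The likelihood ratio of $|z^-+\mu/\sqrt2|^2$ with respect to $|z^-|^2$ at $u$ is
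$$e^{-|\mu|^2/4}\sum_{j\ge0}\frac{a^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}d\Big)^{-1},\qquad a=\frac{|\mu|^2u}{4d}.$$
It increases with $u$, which gives the monotonicity and the bound $1$. The product lies between $e^{-j(j-1)/d}$ and $1$. By Jensen's inequality for the Poisson distribution, the sum lies between $e^{a-a^2/d}$ and $e^a$. For $u\le d$ we have $a^2/d=O(1/L)$, so the likelihood ratio at $u=d-\tau s$ tends to $K_{kl}(\tau)$. The claim follows because $F(\tau')=o(F(\tau))$ for every fixed $\tau'>\tau$.

Part 3 follows from Part 1, Gaussian tail bounds and a union bound. For Part 4, apply Markov's inequality with $t=bs/d$ to
$$\mathbb E\,e^{t\langle a,z\rangle+t(d-|z|^2)/2}=e^{td/2}(1+t)^{-d/2}e^{t^2|a|^2/(2+2t)}\le e^{3t^2d/4}.$$
In Part 5, only pairs sharing a vertex are dependent. The variance of the count is thus at most its mean times $1+o(n^2p_R)$, and Chebyshev's inequality applies. ∎

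By monotonicity, Parts 1 and 2 also hold along sequences $\tau_n\to\tau$. If $L^3=o(d)$ and $\Lambda_{kl}>0$ for $k\ne l$, Part 3 shows that $V_k$ is a.a.s. the set of points in the Voronoi cell of $\mu_k$. Definition 4 then concerns the Voronoi cuts considered in [10].

## 4 Results for the fully connected graph

Write the bandwidth as
$$c^2=\frac2{\tau_n}\sqrt{\frac d{\ln n}},$$
and call $\tau=\lim\tau_n$ the *resolution*. In this section we assume $\beta:=\tau/\tau_*<1$. Put $K_{kl}=K_{kl}(\tau)$ and $\rho=1/(1+c^2)$. Then $\rho\to0$ and $\frac34\rho^2d=(\beta^2+o(1))L$.

Let $Z=\mathbb Ee^{-|z-z'|^2/2c^2}=(1+2/c^2)^{-d/2}$ and $W(z,z')=Z^{-1}e^{-|z-z'|^2/2c^2}$. Completing the square shows that $W$ is the density of a $\rho$-correlated Gaussian pair. Its marginal $g$ is the density of $\mathcal N(0,I/(1+\rho))$, and $P(z,\cdot)=W(z,\cdot)/g(z)$ is the density of $\mathcal N(\rho z,(1-\rho)I)$.

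### 4.1 The tangles

The degrees in this graph are very uneven, so we weight the vertices accordingly. Define
$$\pi(S)=\frac1n\sum_{i\in S}g(z_i),\qquad u_k(S)=\frac{\pi(S\cap V_k)}{\pi(V_k)}.$$
We call $u(S)\in[0,1]^m$ the *profile* of $S$. Let $Q_{kl}=r_kr_lK_{kl}$ and $q(u)=\sum_{k,l}Q_{kl}u_k(1-u_l)$.

**Lemma 6.** *A.a.s. $\max_i\pi(\{i\})=o(1)$, $\pi(V_k)=r_k+o(1)$, and, uniformly over all $S\subseteq V$,*
$$\frac{\kappa(S)}{n^2Z}=q(u(S))+o(1),\qquad\frac{\operatorname{vol}(S)}{n^2Z}=\sum_{k,l}Q_{kl}u_k(S)+o(1).$$

*Proof.* Choose $p\in(1,2]$ with $p\beta^2<1$. By (1),
$$\|W\|_{1,p}=\mathbb E\,g(z)\exp\Big((1+o(1))(p-1)\rho^2\Big(\frac{|z|^2}2+\frac d4\Big)\Big)=n^{(p-1)\beta^2+o(1)}=o(n^{1-1/p}).\tag{4}$$
Minkowski's inequality gives $\|g\|_p\le\|W\|_{1,p}$, so the claims about $\pi$ follow from (2). By Mehler's formula, $\|W-g\otimes g\|_\square\le\rho$. Lemma 3 therefore shows that a.a.s., for all $S,T$,
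$$\frac1{n^2}\sum_{i\in S,\,j\in T,\,i\neq j}W(z_i,z_j)=\pi(S)\pi(T)+o(1).\tag{5}$$

It remains to account for the means. Let $\mu=\mu_k-\mu_l$. The function $Z^{-1}e^{-|z-z'+\mu|^2/2c^2}$ has expectation $e^{-|\mu|^2/(2c^2+4)}\to K_{kl}$. After normalization, it is the density of the pair with density $W$, shifted by $(-\mu,\mu)/(c^2+2)$. This shift has length $O(1/c)$, so the function is at $L^1$-distance $o(1)$ from $K_{kl}W$. By Markov's inequality, a.a.s.
$$\sum_{i\ne j}\big|w_{ij}-ZK_{\ell(i)\ell(j)}W(z_i,z_j)\big|=o(n^2Z).$$
Applying (5) to each pair of classes completes the proof. ∎

**Theorem 7.** *Suppose that $\theta_k(\tau)<0.39$, or that $\theta_k(\tau)<1/2$ and $k$ is non-obtuse. Then, for some constant $\varepsilon>0$, a.a.s. $V_k$ belongs to a non-principal $\varepsilon$-large tangle.*

*Proof.* Let $\theta=\theta_k(\tau)$ and $y_l=r_lK_{kl}$, so that $\sum_ly_l=r_k(1+\theta)$. Consider the probability measure
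$$y(S)=\frac{\sum_ly_lu_l(S)}{r_k(1+\theta)}.$$
It gives mass $o(1)$ to each vertex, and $y(V_k)=1/(1+\theta)>2/3$. Also, $q(u(V_k))=r_k^2\theta$.

Suppose $\frac13\le y(S)\le\frac23$. If $k$ is non-obtuse, then $Q_{lj}\ge y_ly_j$ for all $l,j$. Hence
$$q(u(S))\ge r_k^2(1+\theta)^2\,y(S)(1-y(S))\ge\tfrac29r_k^2(1+\theta)^2.$$
This exceeds $r_k^2\theta$, because $2(1+\theta)^2-9\theta=(1-2\theta)(2-\theta)>0$.

In general, $Q_{lj}=y_ly_j$ still holds when $k\in\{l,j\}$. The other terms of $\sum_{l,j} y_ly_ju_l(1-u_j)$ add up to at most $r_k^2\theta^2/4$. Thus $q(u(S))\ge r_k^2\big(\frac29(1+\theta)^2-\frac14\theta^2\big)$, which exceeds $r_k^2\theta$ for $\theta<0.39$.

In both cases, choose a constant $t$ strictly between $r_k^2\theta$ and the lower bound. Lemmas 6 and 2(4) give a tangle of order $tn^2Z$ that contains $V_k$. It is non-principal because all degrees are $o(n^2Z)$. ∎

We next show that, for any position of the means, efficient cuts between large tangles follow the classes.

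**Theorem 8.** *Fix $\varepsilon>0$. A.a.s., for every set $S$ that efficiently distinguishes two $\varepsilon$-large tangles, there is a set $\emptyset\ne J\subsetneq[m]$ with $\pi(S\triangle V_J)=o(1)$ and*
$$\sum_{l\sim k}Q_{kl}>\sum_{l\not\sim k}Q_{kl}\qquad\text{for all }k,\tag{6}$$
*where $l\sim k$ means that $l$ and $k$ lie on the same side of $\{J,J^c\}$.*

*If $m=2$, there are a.a.s. no three pairwise incomparable $\varepsilon$-large tangles. If in addition $\max_k\theta_k(\tau)>1/2$, there are a.a.s. no two.*

*Proof.* We work on the events of Lemma 6. By compactness, it suffices to consider a sequence of efficient sets $S$ whose profiles converge to some $u$. By Lemma 2(3),
$$\kappa(S')\ge\kappa(S)\qquad\text{whenever }\operatorname{vol}(S\triangle S')<\varepsilon\operatorname{vol}(V).\tag{7}$$
Every profile sufficiently close to $u$ is realized by such an $S'$, up to $o(1)$. So $u$ is a local minimum of $q$ on $[0,1]^m$. Since $q$ is strictly concave in each coordinate, $u=\mathbf 1_J$ for some $J$. Moving $u_k$ inwards by $t$ changes $q$ by
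$$t\Big(\sum_{l\sim k}Q_{kl}-\sum_{l\not\sim k}Q_{kl}\Big)-t^2Q_{kk},$$
which gives (6). By Lemma 2(3), both $S$ and $S^c$ have volume at least $\varepsilon\operatorname{vol}(V)$, so $J$ is non-empty and proper.

Let $m=2$, and suppose there are three pairwise incomparable $\varepsilon$-large tangles. Choose an efficient set for each pair, and let $S$ be one of least order. All three tangles orient $S$, so two of them contain the same side. The efficient set for these two, or its complement, differs from that side in volume $o(\operatorname{vol}V)$. By Lemma 2(3), it lies in both tangles, a contradiction.

Finally, suppose $\theta=\theta_k(\tau)>1/2$ and that two $\varepsilon$-large tangles are incomparable. One of them contains a set $S$ with profile $\mathbf 1_{\{k\}}+o(1)$. Split $S$ into two parts with profile $\frac12\mathbf 1_{\{k\}}+o(1)$. For $a\le1/2$,
$$q(a\mathbf 1_{\{k\}})=r_k^2\,a(1-a+\theta)\le r_k^2\Big(\frac14+\frac\theta2\Big)<r_k^2\theta.$$
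Every subset of either part therefore has smaller order than $S$. This contradicts Parts 1 and 2 of Lemma 2. ∎

If the two tangles contain $V_k$ and $V_l$, respectively, then $k\in J$ and $l\notin J$, by T.2 and Lemma 2(3).

### 4.2 Recovering the hidden labels

The measure $\pi$ can be concentrated on $o(n)$ vertices, so Theorem 8 does not yet bound the number of misclassified points.

**Theorem 9.** *Suppose $L^3=o(d)$. A.a.s. all sets $S$ and $J$ in Theorem 8 satisfy the following.*

1. *$|S\triangle V_J|=o(n)$.*
2. *If $\beta<\sqrt2-1$, then $S=V_J$.*
3. *If $\beta>\sqrt2-1$, then $S\ne V_J$.*

*Proof.* Let $P_{ij}=P(z_i,z_j)/n$ for $i\ne j$, let $P_{ii}=0$, and write $P(i,A)=\sum_{j\in A}P_{ij}$. Since $\sqrt s/c^2=O((L^3/d)^{1/4})$, Lemma 5(3) gives, uniformly,
$$w_{ij}=(1+o(1))\,nZg(z_i)\,K_{\ell(i)\ell(j)}P_{ij}.\tag{8}$$
Call $i$ *balanced* if $P(i,V_l)=r_l+o(1)$ for all $l$, with a tolerance that tends to zero sufficiently slowly.

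Let $M=S\triangle V_J$ and $i\in M$, and let $U\in\{V_J,V_J^c\}$ contain $i$. By (7), moving $i$ across $S$ does not lower the order. Hence $e(i,U)-e(i,U^c)\le2e(i,M)$. By (6) and (8), there is a constant $\alpha>0$ such that
$$P(i,M)\ge\alpha\qquad\text{for every balanced }i\in M.\tag{9}$$

*Part 1.* The computation in (4) also gives $\mathbb E_z\|P(z,\cdot)\|_p=o(n^{1-1/p})$. By (2), a.a.s. all but $o(n)$ vertices are balanced.

Now consider the column sums $C_j=\sum_iP_{ij}$. Put $v=1-\rho+\rho^2$. The function $g'(z')=\mathbb E_zP(z,z')$ is the density of $\mathcal N(0,vI)$, and $P(\cdot,z')/g'(z')$ is the density of $\mathcal N(\rho z'/v,(1-\rho^2/v)I)$. By (1), $\mathbb E_{z'}\|P(\cdot,z')\|_p\le n^{(p-1)\beta^2+o(1)}$. So (2) gives $\mathbb E|C_j-g'(z_j)|=o(1)$.

Since $v(1+\rho)=1+\rho^3$, Pinsker's inequality gives $\|g-g'\|_1=O(\rho^3\sqrt d)=o(1)$. Hence a.a.s. $\sum_j|C_j-g(z_j)|=o(n)$, and
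$$\sum_iP(i,M)=\sum_{j\in M}C_j\le n\pi(M)+o(n)=o(n).$$
Together with (9), this gives $|M|=o(n)$.

*Part 2.* Condition on a vector $z_i$ with $|z_i|^2=(1+o(1))d$, and take $p=2+\sqrt2$. By (1) and Rosenthal's inequality [18], the $p$-th central moment of $P(i,V_l)$ is at most
$$n^{1-p+p(p-1)\beta^2+o(1)}+n^{(2\beta^2-1)p/2+o(1)}.$$
Both exponents are below $-1$ when $\beta<\sqrt2-1$. So a.a.s. all vertices are balanced.

We claim that a.a.s.
$$(P^2)_{ij}\ge(1-o(1))\,\pi(\{j\})\qquad\text{for all }i\ne j.\tag{10}$$
Condition on $z_i,z_j$ satisfying Lemma 5(3), and put $Y(z)=P(z_i,z)P(z,z_j)/g(z_j)$. Then $(P^2)_{ij}=\pi(\{j\})\cdot\frac1n\sum_{a\ne i,j}Y(z_a)$. The mean $\mathbb EY$ is the likelihood ratio at $z_j$ of $\mathcal N(\rho^2z_i,\frac{1-\rho^4}{1+\rho}I)$ to $\mathcal N(0,\frac1{1+\rho}I)$. Thus $\ln\mathbb EY=O(\rho^4d+\rho^2s)=o(1)$.

Moreover, $Y/\mathbb EY$ is the density of $\mathcal N\big(\frac{\rho(z_i+z_j)}{1+\rho^2},\frac{1-\rho}{1+\rho^2}I\big)$. By (1), $\mathbb EY^2=n^{10\beta^2/3+o(1)}\le n^{0.6}$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ shows that an average of $n-2$ copies of $Y$ falls below $(1-\zeta)\mathbb EY$ with probability at most
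$$\exp\Big(-\frac{\zeta^2(n-2)(\mathbb EY)^2}{2\,\mathbb EY^2}\Big).$$
A union bound with $\zeta=1/L$ proves (10).

Suppose $i\in M$. The rows of $P^2$ sum to $1+o(1)$ and $\pi(M^c)=1+o(1)$, so (10) gives $P^2(i,M)=o(1)$. But (9) gives $P^2(i,M)\ge\alpha^2$. Hence $M=\emptyset$.

*Part 3.* Take $b$ slightly below $\sqrt{8/3}$ and let
$$R=\{(z,z'):|z|^2\le d,\ |z'|^2\le d-bs,\ \langle z,z'\rangle\ge bs\}.$$
On $R$ we have
$$\ln P(z,z')=-\frac d2\ln(1-\rho)+\frac{2\rho\langle z,z'\rangle-\rho|z'|^2-\rho^2|z|^2}{2(1-\rho)}\ge(\sqrt3\,\beta b-\beta^2-o(1))L.$$
Since $2\sqrt2\beta-\beta^2>1$, we can choose $b$ and $\gamma>0$ so that $P_{ij}\ge n^\gamma$ whenever $(z_i,z_j)\in R$.

We next show $\Pr(R)\ge n^{-3b^2/4-o(1)}$. The event $d-2bs\le|z'|^2\le d-bs$ has probability $n^{-b^2/4+o(1)}$. Given such a $z'$, the component of $z$ along $z'$ lies in $[bs/|z'|,\,bs/|z'|+1]$ with probability $n^{-b^2/2+o(1)}$. Given this too, $|z|^2\le d$ has probability $\frac12+o(1)$, because $L=o(\sqrt d)$.

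All sections of $R$ have probability at most $n^{-b^2/2}$, so Lemma 5(5) applies to $V_k\times V_l$ for all $k\ne l$. Given $z_i,z_j$, the sum $\sum_{a\ne j}P_{ia}$ has mean at most $1$. By Markov's inequality, a.a.s. most of the pairs in $R$ also satisfy $\sum_{a\ne j}P_{ia}\le n^{\gamma/2}$. For such a pair, (8) shows that $w_{ij}$ is more than half the degree of $i$, so $S$ does not separate $i$ from $j$ by (7). Taking $k\in J$ and $l\notin J$ gives $S\ne V_J$. ∎

## 5 Results for arbitrary similarity graphs

Let $G_\tau$ be the unweighted graph of all pairs with $\tau_{ij}\ge\tau$, and write $e_\tau$, $\kappa_\tau$, $\operatorname{vol}_\tau$ for its parameters. Every similarity graph is a non-negative linear combination of the graphs $G_\tau$. We will construct one decomposition of $V_k$ that has small width in all of them at once.

Fix constants $b$ and $\tau_0$ with $\tau_*<2b<\tau_0$ and $\tau_0^2/4<7/5$. Since $\tau_*^2/4=4/3$, every $\tau_0$ slightly above $\tau_*$ is allowed. Let
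$$R_b=\{(z,z'):\ |z|^2,|z'|^2\le d-bs,\ \ \langle z,z'\rangle\ge bs\}.$$
A pair $\{i,j\}$ is *tight* if $(z_i,z_j)\in R_b$. It is *crowded* if $i$ or $j$ lies in a tight pair other than $\{i,j\}$. The tight pairs that are not crowded form a matching $\mathcal M$. Since $3b^2/4>1$, Lemma 5(4) gives a constant $\gamma>0$ with
$$\Pr(\{i,j\}\text{ is crowded}\mid z_i,z_j)\le2n^{1-3b^2/4}\le n^{-\gamma}.\tag{11}$$

The next lemma explains the constant $\tau_*$. Beyond it, almost all edges of $G_\tau$ lie in $\mathcal M$. Let $N_\tau$ be the number of edges of $G_\tau$ outside $\mathcal M$.

**Lemma 10.** *Let $A,B\subseteq V$ be deterministic disjoint sets of size $\Omega(n)$.*

1. *For fixed $\tau\in(0,\sqrt8)$, a.a.s. $e_\tau(A,B)\ge n^{2-\tau^2/4-o(1)}$.*
2. *A.a.s. $N_\tau\le o(1)\cdot e_\tau(A,B)$, simultaneously for all $\tau\ge\tau_0$.*

*Proof.* Let $\tau>2b'>0$ and $\zeta=(\tau-2b')/3$. Condition on $z^-$ with $|z^-|^2\le d-\tau s$. Except with probability $n^{-\zeta^2/4+o(1)}$, both $\big||z^+|^2-d\big|$ and $|\langle z^+,z^-\rangle|$ are at most $\zeta s$. In that case $(z,z')\in R_{b'}$, because
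$$|z|^2,|z'|^2=\frac{|z^+|^2+|z^-|^2}2\pm\langle z^+,z^-\rangle,\qquad\langle z,z'\rangle=\frac{|z^+|^2-|z^-|^2}2.\tag{12}$$

For Part 1, take $2b'$ slightly below $\tau$. The set $R_{b'}\cap\{|z^-|^2\le d-\tau s\}$ has probability $n^{-\tau^2/4+o(1)}$. By Lemma 5(4), its sections have probability at most $n^{-3b'^2/4}$. Since $\tau^2/4-3\tau^2/16<1$, Lemma 5(5) applies. This proves the bound for the pairs with $\tau_{ij}^\circ\ge\tau$. Increasing $\tau$ by an arbitrarily small constant and using Lemma 5(3) gives Part 1.

For Part 2, fix $\tau_1\in(2b,\tau_0)$. By the first paragraph and (11), after decreasing $\gamma$, the expected number of pairs outside $\mathcal M$ with $\tau^\circ_{ij}\ge\tau$ is at most $n^{2-\tau^2/4-\gamma+o(1)}$ for every fixed $\tau\ge\tau_1$. Markov's inequality and Lemma 5(3) show that a.a.s.
$$N_\tau\le n^{2-\tau^2/4-\gamma+o(1)}$$
for every fixed $\tau\ge\tau_0$. We may assume $\gamma<2-\tau_0^2/4$. Define $\tau_2\in(\tau_0,\sqrt8)$ by $2-\tau_2^2/4=\gamma/2$. Then a.a.s. $N_\tau=0$ for all $\tau\ge\tau_2$. On $[\tau_0,\tau_2]$, compare the displayed bound with Part 1 on a sufficiently fine finite grid, and use that both counts are monotone in $\tau$. ∎

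**Lemma 11.** *Let $A\subseteq V_k$ and $B\subseteq V_l$ be deterministic sets of size $\Omega(n)$ that are equal or disjoint. A.a.s., uniformly for $\tau\le\tau_0$, we have $e_\tau(A,B)=(1+o(1))|A||B|F_{kl}(\tau)$, and $G_\tau$ has $o(n^2F(\tau))$ crowded edges.*

*Proof.* By Lemma 5, $F_{kl}(\tau)\ge n^{-7/5}$ for large $n$. The vectors $(z_1-z_2)/\sqrt2$ and $(z_1-z_3)/\sqrt2$ have correlation $1/2$, so hypercontractivity gives
$$\operatorname{Var}e_\tau(A,B)=O\big(n^2F_{kl}+n^3F_{kl}^{4/3}\big)=O(n^{-1/15})\,(n^2F_{kl})^2.\tag{13}$$
Apply Chebyshev's inequality with relative error $1/L$ at $\tau_0$ and at the $O(L^2)$ points of $[-\infty,\tau_0]$ where $F_{kl}$ is a power of $1+1/L$. Monotonicity gives the first claim.

By (11), the expected number of crowded edges is at most $n^{2-\gamma}F(\tau)$. Markov's inequality on the corresponding grid for $F$ gives the second claim. ∎

**Theorem 12.** *If $\theta_k(\tau_*)>1/2$, then a.a.s. the following holds for all similarity graphs simultaneously: every tangle containing $V_k$ is principal.*

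*Proof.* Choose $\tau_0$ so that $\theta:=\theta_k(\tau_0)>1/2$. Divide $V_k$ deterministically into four parts $A_1,\dots,A_4$ of nearly equal size. Let $U$ be the union of the pairs of $\mathcal M$ inside $V_k$. These pairs, together with the singletons of $V_k\setminus U$, are our atoms. Put $B_1=A_1\cup U$ and $B_a=A_a\setminus U$ for $a=2,3,4$.

Let $X$ be $B_1\cup B_2$, or $B_3\cup B_4$, or a union of atoms within one $B_a$. We claim that a.a.s., for all such $X$,
$$\kappa_\tau(X)\le\kappa_\tau(V_k)\qquad\text{for all }\tau\in\mathbb R.\tag{14}$$

*Case $\tau\ge\tau_0$.* The set $X$ is disjoint from $B_a$ for some $a\in\{2,3\}$. An edge of $\mathcal M$ from $A_a$ to $V_k^c$ has no endpoint in $U$. By Lemma 10(2),
$$e_\tau(B_a,V_k^c)\ge e_\tau(A_a,V_k^c)-N_\tau\ge N_\tau.$$
Since $X$ is a union of atoms, $e_\tau(X,V_k\setminus X)\le N_\tau$. Therefore
$$\kappa_\tau(X)\le\kappa_\tau(V_k)-e_\tau(B_a,V_k^c)+N_\tau\le\kappa_\tau(V_k).$$
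This case does not use the hypothesis on $\theta_k$.

*Case $\tau\le\tau_0$.* Let $I=|V_k|^2F(\tau)$ and $C=\kappa_\tau(V_k)$. By Lemmas 11 and 5(2), we have $C\ge(\theta-o(1))I$ and
$$\kappa_\tau(A_1\cup A_2),\ \kappa_\tau(A_3\cup A_4)=(1+o(1))\Big(\frac C2+\frac I4\Big),\qquad\operatorname{vol}_\tau(A_a)=(1+o(1))\frac{C+I}4.$$
All these quantities are at most $(\frac12+\frac1{4\theta}+o(1))C$. An edge that leaves $X$ and avoids $U$ is counted by the quantity corresponding to $X$. An edge that leaves $X$ and meets $U$ is not an atom, so it is crowded, and there are only $o(I)$ such edges. As $\frac12+\frac1{4\theta}<1$, this proves (14).

By linearity, $\kappa(X)\le\kappa(V_k)$ in every similarity graph. If a tangle contains $V_k$, two applications of Lemma 2(1) show that it contains some $B_a$. By Lemma 2(2), it is principal. ∎

Combining this with Theorem 7 for $\tau$ slightly below $\tau_*$ gives the main result.

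**Corollary 13.** *Let*
$$\Theta=\max_k\sum_{l\ne k}\frac{r_l}{r_k}\,e^{-\Lambda_{kl}/\sqrt3}.$$
*If $\Theta>1/2$, then a.a.s. no similarity graph untangles the mixture. If $\Theta<1/2$ and all components are non-obtuse, or if $\Theta<0.39$, then the fully connected graph with*
$$c^2=\Big(\frac{\sqrt3}2+\zeta\Big)\sqrt{\frac d{\ln n}}$$
*a.a.s. untangles it, for every sufficiently small constant $\zeta>0$. In particular, for two components with $r_1\ge r_2$, the threshold is $\Lambda_{12}=\sqrt3\ln(2r_1/r_2)$.*

For smaller bandwidths, the fully connected graph has no large tangles except principal ones.

**Theorem 14.** *Fix $\varepsilon>0$. At resolution $\tau\in(\tau_*,\infty]$, a.a.s. every $\varepsilon$-large tangle of the fully connected graph is principal.*

*Proof.* Up to a common factor, $w_{ij}=n^{\tau_n\tau_{ij}/2}$. Choose $\tau_0<\tau_1<\min\{\tau,\sqrt8\}$. By Lemma 10(1), the total weight is at least $n^{2-\tau_1^2/4+\tau_n\tau_1/2-o(1)}$.

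For fixed $a\in[0,\tau_0]$, a.a.s. at most $n^{2-a^2/4+o(1)}$ pairs have closeness at least $a$. Moreover,
$$\Big(\frac{\tau_n\tau_1}2-\frac{\tau_1^2}4\Big)-\Big(\frac{\tau_na}2-\frac{a^2}4\Big)\ge\frac{(\tau_1-\tau_0)(\tau_n-\tau_1)}2=\Omega(\tau_n).$$
Summing over a fine finite grid of values $a$, we see that the pairs of closeness below $\tau_0$ carry an $o(1)$ fraction of the weight. Here the pairs of negative closeness contribute at most $n^2$.

The remaining weights form a non-negative combination of graphs $G_{\tau'}$ with $\tau'\ge\tau_0$. By Lemma 10(2), all but an $o(1)$ fraction of the total weight therefore lies on $\mathcal M$. Apply Lemma 2(2) to $S=V$, with the pairs of $\mathcal M$ and the remaining singletons as atoms. ∎

For two components below the threshold, Theorems 8 and 14 thus exclude *any* two incomparable non-principal $\varepsilon$-large tangles of the fully connected graph, at every resolution other than $\tau_*$.

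## 6 Results for the neighborhood graph

We now take two equally weighted components, with $\Lambda=\Lambda_{12}$ and $\mu=\mu_1-\mu_2$. Write $\delta^2=2(d-\tau_ns)$, and let $\tau=\lim\tau_n$ and $K=K_{12}(\tau)$.

In this graph, the norms of the noise at the two ends of an edge turn out to be negatively correlated. This creates cheaper cuts inside each class. Let $\xi,\xi'$ be standard normal variables with correlation $-1/3$. For measurable $f,f'\colon\mathbb R\to[0,1]$, define
$$D(f,f')=\mathbb E\,f(\xi)(1-f'(\xi')),\qquad h=\inf_{0<\mathbb Ef\le1/2}\frac{D(f,f)}{\mathbb Ef}.$$
With $a=\mathbb Ef$, Mehler's formula gives
$$D(f,f)=a(1-a)-\sum_{j\ge1}(-\tfrac13)^j\|f^{(j)}\|^2\ge\tfrac89a(1-a).\tag{15}$$
The indicator $f$ of the symmetric interval of measure $1/2$ is even and has $\|f^{(2)}\|^2>0.09$. Hence $4/9\le h<0.48$.

Put $t_0=d-\tau_ns$ and $t_1=t_0-|\mu|^2/2$. For $t\in\{t_0,t_1\}$, let $W_t$ be the density of $(z,z')$ conditioned on $|z^-|^2\le t$. Let $\overline W_t$ be its average over the directions of $z$ and $z'$, and let
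$$\xi(z)=\frac{|z|^2-(d+t_0)/2}{\sqrt{3d/2}}.$$

**Lemma 15.** *Let $0<\tau<\infty$ and $t\in\{t_0,t_1\}$.*

1. *The function $F(\tau_n)^{-1}\mathbf 1\{|z-z'+\mu|\le\delta\}$ is at $L^1$-distance $o(1)$ from $KW_{t_1}$.*
2. *Under $W_t$, the pair $(\xi(z),\xi(z'))$ converges to $(\xi,\xi')$ in total variation.*
3. *$\|W_t-\overline W_t\|_\square\to0$.*
4. *$W_t\le n^{o(1)}W$, where $W$ is the Gaussian kernel density of Section 4 at resolution $\tau$.*

*Proof.* The logarithmic derivative of the Lebesgue density of $\chi^2_d$ is $(d-2-u)/(2u)$. It is decreasing, and it equals $(\tau/2+o(1))s/d$ for $u=t_0+O(d/s)$. Hence, under $W_t$, the variable $(t-|z^-|^2)s/d$ converges to an exponential variable of rate $\tau/2$. In particular, $\Pr(|z^-|^2\le t_1)=(K+o(1))F(\tau_n)$.

The event in Part 1 reads $|z^-|^2+\sqrt2\langle z^-,\mu\rangle\le t_1$. Under $W_{t_1}$, the inner product has second moment at most $|\mu|^2$, so it is $o(d/s)$ in probability. The event therefore has probability $1-o(1)$ under $W_{t_1}$. By Lemma 5(2), its unconditional probability is also $(K+o(1))F(\tau_n)$. This proves Part 1.

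Let $y$ be the component of $z^+$ along $z^-$. By (12),
$$|z|^2,|z'|^2=\frac{d+t_0}2+\frac{\chi^2_{d-1}-d}2\pm|z^-|\,y+\frac{y^2+|z^-|^2-t_0}2,$$
where $\chi^2_{d-1}$, $y$ and $z^-$ are independent. The last term is $o(\sqrt d)$ in probability. The two middle terms have variances asymptotic to $d/2$ and $d$. Since the normalized $\chi^2_{d-1}$ converges to a normal variable in total variation, Part 2 follows.

For Part 3, condition on $|z|$, $|z'|$ and the cosine $x$ of their angle. The pair of directions is then rotation invariant. By the Funk–Hecke formula and Laplace's integral representation [2, Chapter 2], its non-trivial eigenvalues are $\mathbb E(x+\mathrm i\sqrt{1-x^2}\,\omega)^j$ for $j\ge1$, where $\omega$ is a coordinate of a uniform point on $S^{d-2}$. These have modulus at most $|x|+(d-1)^{-1/2}$. By (12), $x\to0$ in probability under $W_t$, which proves Part 3.

Finally, $\mathbf 1\{|z^-|^2\le t\}\le e^{t/c^2}ZW$, and $e^{t/c^2}Z=n^{-\tau^2/4+o(1)}$. Lemma 5(1) gives Part 4. ∎

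**Theorem 16.** *If $\Lambda>\sqrt3\ln(1/h)$, then for some sequence of radii the neighborhood graph a.a.s. untangles the mixture. If $\Lambda<\sqrt3\ln(1/h)$, then for every sequence of radii it a.a.s. does not.*

*Proof.* Let $N=n^2F(\tau_n)/4$.

*Above the threshold.* Choose $\tau\in(0,\tau_*)$ with $K<h$. Let $g$ now be the marginal of $W_{t_0}$, and define $\pi$ from it as before. Let $\Gamma$ be the density of $(\xi,\xi')$ relative to two independent normal variables. Given $\zeta>0$, partition $\mathbb R$ into finitely many intervals so that the average $\Gamma_\zeta$ of $\Gamma$ over products of intervals satisfies $\|\Gamma-\Gamma_\zeta\|_1<\zeta$. By Lemma 15 and (4), the function
$$H(z,z')=W_t(z,z')-g(z)g(z')\,\Gamma_\zeta(\xi(z),\xi(z'))$$
satisfies $\|H\|_\square\le\zeta+o(1)$ and $\|H\|_{1,p}=o(n^{1-1/p})$.

For an interval $I$ of the partition, let $V_{k,I}=\{i\in V_k:\xi(z_i)\in I\}$. By (2), $\pi(V_{k,I})\to\frac12\Pr(\xi\in I)$ in probability. Associate with $S\subseteq V$ the step functions $f_k$ equal to $\pi(S\cap V_{k,I})/\pi(V_{k,I})$ on $I$. Apply Lemmas 3 and 15(1), and let $\zeta\to0$ slowly. Then a.a.s., for all $S$,
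$$\kappa(S)/N=q+o(1),\qquad q=D(f_1,f_1)+D(f_2,f_2)+K\big(D(f_1,f_2)+D(f_2,f_1)\big).$$
As a function of $S$, the mean $a_k=\mathbb Ef_k$ is a probability measure on $V_k$ that gives mass $o(1)$ to each vertex. The definition of $h$ and Mehler's formula give, respectively,
$$q\ge h\sum_{k}\min\{a_k,1-a_k\}+K|a_1-a_2|,\tag{16}$$
$$q\ge\Big(1-\frac{1+K}9\Big)\sum_ka_k(1-a_k)+K(a_1+a_2-2a_1a_2).\tag{17}$$

Fix a small $\varepsilon>0$. Call $S$ *small* if $\kappa(S)<(K+\varepsilon)N$ and $a_1\le1/2$. A small set has $q\le K+2\varepsilon$ and is of one of two types.

- If $a_2\ge1/2$, then (16) gives $q\ge K+(h-K)a_1$. So $a_1\le2\varepsilon/(h-K)$.
- If $a_2<1/2$, then (16) gives $q\ge(h+K)a_1$. So $a_1\le(K+2\varepsilon)/(h+K)$. Moreover, $a_1+a_2<2/3$, since otherwise (17) would give $q\ge\frac56\cdot\frac7{18}+\frac49K\ge K+\frac5{108}$.

As $K/(h+K)<1/2$, no small set has $a_1=1/2$. If three small sets covered $V$, one would have $a_1+a_2\ge2/3$ and thus be of the first type. For sufficiently small $\varepsilon$, the three values of $a_1$ would then sum to less than $1$, which is impossible.

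So the complements of the small sets form a tangle of order $(K+\varepsilon)N$. It contains $V_1$, and it is non-principal because all singletons are small. The same argument applies to $V_2$.

*Below the threshold.* Passing to subsequences, we may assume $\tau_n\to\tau\in[-\infty,\infty]$. If $\tau>\tau_*$, the first case in the proof of Theorem 12 shows that every tangle containing $V_1$ is principal. Suppose next that $\tau\le0$, or that $0<\tau\le\tau_*$ and $K>1/2$. Then Lemma 5(2) gives $F_{12}(\tau_n)\ge\theta F(\tau_n)$ for a constant $\theta>1/2$, and the second case of that proof applies.

It remains to treat $0<\tau\le\tau_*$ with $h<K\le1/2$. Choose $f$ with $a=\mathbb Ef\le1/2$ and $D(f,f)<Ka$. By (15), $a>7/16$. Put each $i\in V_1$ independently into $A_1$ or $A_2$ with probability $f(\xi(z_i))/2$ each, and otherwise into $A_3$ or $A_4$ with equal probability.

Parts 1 and 2 of Lemma 15 give the expected edge counts, and the bound (13) still applies to their variances. So a.a.s., up to errors $o(N)$,
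$$\kappa(V_1)=KN,\qquad\kappa(A_1\cup A_2)\le\kappa(A_3\cup A_4)=\big(D(f,f)+K(1-a)\big)N,\qquad\operatorname{vol}(A_j)\le\tfrac9{32}(1+K)N.$$
The last two coefficients are less than $K$, because $D(f,f)<Ka$ and $K>4/9$. By Parts 1 and 3 of Lemma 2, no tangle contains $V_1$. ∎

## 7 Conclusion

Two effects determine the constant $\sqrt3\ln2$. A class supports a tangle when its weight towards the other class is less than half its internal weight $e(V_k,V_k)$. Sharpening the similarity improves this ratio, but only up to resolution $4/\sqrt3$. Beyond that, almost all of the weight lies on a matching.

Several questions remain. For obtuse configurations, Corollary 13 leaves the range $0.39\le\Theta\le1/2$ open. We have only bounded the constant $h$. Theorem 12 concerns tangles that contain a whole class, and it does not classify tangles of lower order that separate parts of the classes. Finally, unequal variances and samples of size $e^{\Theta(d)}$ are not covered.

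## References

1. S. Arora and R. Kannan. Learning mixtures of separated nonspherical Gaussians. *Ann. Appl. Probab.* 15, 2005.
2. K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
3. G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.
4. S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *J. Mach. Learn. Res.* 8, 2007.
5. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications.* Second edition, Springer, 1998.
6. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
7. R. Diestel and G. Whittle. Tangles and the Mona Lisa. arXiv:1603.06652.
8. M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
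9. E. Fluck. Tangles and hierarchical clustering. arXiv:2203.08731.
10. E. Fluck, S. Kiefer and C. Standke. Untangling Gaussian mixtures. arXiv:2403.06671.
11. M. Grohe. Tangled up in blue (a survey on connectivity, decompositions, and tangles). arXiv:1605.06704.
12. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
13. S. Klepper, C. Elbracht, D. Fioravanti, J. Kneip, L. Rendsburg, M. Teegen and U. von Luxburg. Clustering with tangles: algorithmic framework and theoretical guarantees. arXiv:2006.14444.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
15. S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
16. M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50, 2022.
17. N. Robertson and P. D. Seymour. Graph minors X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.
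18. H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.
19. M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54, 2007.
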